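# The Speedup Exponent of Cooperative SGD with Dynamic Asymmetric Mixing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic gradient descent (SGD) is attractive because $m$ clients can reach a given accuracy $m$ times sooner than one. This linear speedup survives a changing topology when the mixing matrices are symmetric, and it survives mildly asymmetric mixing when the topology is fixed. The framework of Sarkar and Jain allows both at once, and its general guarantees lose the speedup. This paper determines how much can be recovered. Given bounds on the eigenvalues and on the weight imbalance of each matrix, the worst-case speedup is linear below an explicit threshold, is $m^{\alpha+o(1)}$ with $0<\alpha<1$ in an intermediate phase, and is $m^{o(1)}$ beyond it. The exponent $\alpha$ is the root of a variational equation, which takes a closed form for FedAvg with changing clusters. On non-IID data, the same exponent gives an error floor that grows as $m^{1-\alpha+o(1)}$. The lower bounds hold even on complete graphs where disagreement shrinks by a constant factor in every round.

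## 1 Introduction

A main reason to distribute SGD is to average out gradient noise. On a smooth non-convex loss, one client brings the squared gradient norm to order $1/\sqrt K$ in $K$ iterations, while $m$ cooperating clients can reach order $1/\sqrt{mK}$. In Local SGD and its decentralized variants, the clients cooperate by periodically averaging their models through a mixing matrix. Wang and Joshi [2] prove this linear speedup for a fixed symmetric matrix whose non-principal eigenvalues have magnitude at most $\varsigma<1$.

Sarkar and Jain [1] allow matrices that are both asymmetric and dynamic. The eigenvalue argument then fails, so they replace $\varsigma$ by a parameter $\delta$ computed from the smallest matrix entries. Under full participation a single zero entry gives $\delta=m-1$, and for $\delta>1$ their analysis yields no $1/\sqrt{mK}$ rate. We ask how far these guarantees can be improved when every matrix has a spectral gap and nearly uniform weights.

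**Each Relaxation Alone**: If a fixed matrix has Perron weights within a factor $\rho$ of each other, no client ever has influence above $\rho^2/m$ on the averaged model. If the matrices change but are symmetric, every client has influence exactly $1/m$. The speedup is linear in both cases.

**Both Relaxations Together**: A client that is slightly favoured in one round can be mixed with other favoured clients in the next. Small imbalances then compound, while the spectral gap works to erase them. For example, suppose that each client takes 99% of the weighted average of its current cluster and 1% of the global weighted average. If the weights differ by a factor of at most $1.3$, the speedup is always linear. If they may differ by a factor of $2$, the worst-case speedup is about $m^{0.29}$.

**Contributions**:

- We find the exact threshold for linear speedup and the exact exponent of the speedup beyond it, apart from one critical value of the imbalance (Theorem 1).
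- We show that the same exponent governs the non-IID error floor, which can grow polynomially with the number of clients (Theorem 2).
- We give a closed-form equation for the exponent of FedAvg with changing clusters (Theorem 3).

## 2 Related Work

For symmetric doubly stochastic matrices, linear speedup is known on both fixed [2] and changing [3] topologies. For a fixed row-stochastic matrix, Liang et al. [4] express the complexity through the spectral gap and the ratio of the largest to the smallest Perron weight. We use these two quantities but let the matrix change. Stochastic gradient push [5] and Pull-with-Memory [6] keep extra state that corrects for asymmetry on changing graphs. Our lower bounds concern uncorrected averaging and do not apply to those methods.

The closest work is by Wang et al. [7] on stochastic Push-Pull. They show that the leading error on a given periodic network is governed by an effective node count, and they give a two-periodic network with no speedup. Lemmas 1 and 2 below are simpler counterparts of that reduction for Cooperative SGD. In their example, every round gives weight at least $1/2$ to one node, so the Perron ratio is at least $m-1$. We keep this ratio bounded and solve the extremal problem over all schedules.

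Our influence vectors are distributions of a time-inhomogeneous Markov chain, known in the consensus literature as absolute probability sequences [8]. Saloff-Coste and Zúñiga [9] show that such a chain on a path can drift far from uniform although each kernel has a nearly uniform stationary measure. Sauerwald and Zanetti [10] give an example on bounded-degree expanders. These examples locate neither a threshold nor an exponent. Our schedules transport a kernel by powers of a permutation, a device from [11]. We also use classical tools: Kantorovich-type inequalities, the tensor power trick, and the Poisson kernel behind the three-lines theorem.

## 3 Notations

We write $\mathbf 1$ for the all-ones column vector and $J=\mathbf 1\mathbf 1^T/m$. Probability vectors are rows, and $\nu_0=\mathbf 1^T/m$. The $\ell_p$ norm is $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_2$. A matrix $Q$ is *reversible with weights* $d>0$ if $d_iQ_{ij}=d_jQ_{ji}$ for all $i,j$.

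The imbalance $\theta\in[0,1)$ is the largest relative deviation of the weights from a common value. We also express it through $\rho$ and $h$, where
$$\rho=\frac{1+\theta}{1-\theta}=e^{2h},\qquad \cosh h=(1-\theta^2)^{-1/2}.$$

## 4 Problem Formulation

There are $m\ge2$ clients minimizing $F=\frac1m\sum_iF_i$, and all start at the same point $u_1$. A *schedule* is a deterministic sequence $P_1,P_2,\dots$ of row-stochastic matrices. With communication period $\tau$, constant learning rate $\eta$ and stochastic gradients $g_j$, the update is
$$x^{(i)}_{k+1}=\sum_j (S_k)_{ij}\left[x^{(j)}_k-\eta g_j(x^{(j)}_k)\right],\qquad 
S_k=\begin{cases}P_{k/\tau}&\tau\mid k,\\ I&\text{otherwise.}\end{cases}\tag{1}$$
All clients participate, and there are no auxiliary variables. As in [1], the error is measured at the averaged model $u_k=\frac1m\sum_i x_k^{(i)}$:
$$\mathcal E_K=\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(u_k)\|^2 .$$

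Our $P_r$ is the transpose of the matrix $W_r$ of [1], whose entry $w_{ij}$ is the share of client $i$ in the new model of client $j$. Rule (1) follows this definition and their FedAvg example. Their matrix recursion, read literally, applies the transposed operation, which conserves the sum of the models. Section 6.4 says what our results give under that reading.

## 5 Proposed Framework: The Growth Rate of Influence

Fix $0<\varsigma<1$ and $0\le b\le\varsigma$. A row-stochastic matrix is *admissible* if:

1. it is reversible with weights in $[e^{-h},e^h]$;
2. apart from a simple eigenvalue $1$, its spectrum lies in $[-b,\varsigma]$;
3. its diagonal entries are at least $m^{-2}$.

Reversible matrices are exactly those obtained by normalizing the rows of a weighted undirected graph. The third condition only ensures that consensus is eventually reached. A schedule is admissible if all its matrices are. The graph and the weights may change in every round.

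### 5.1 Update Rule for the Averaged Model

Put $\Phi_{k,s}=S_{k-1}\cdots S_s$, with $\Phi_{k,k}=I$, and $\nu_{k,s}=\nu_0\Phi_{k,s}$. Unrolling (1) gives
$$u_k=u_1-\eta\sum_{s<k}\sum_i\nu_{k,s}(i)\,g_i(x_s^{(i)}).$$
We call $\nu_{k,s}(i)$ the *influence* of client $i$.

### 5.2 The Growth Rate

A *pattern* on a finite set $X$ consists of:

- a nonnegative matrix $Q$ with row sums at most $1$ and spectrum in $[-b,\varsigma]$, reversible with some positive weights $\pi$;
- marks $\omega_x\in[-1,1]$;
- positive vectors $A,B$ with $\sum_x\pi_xA_x=\sum_x\pi_xB_x=1$.

For $t\in[0,1]$, define
$$\Lambda(t,h)=\sup_{\text{patterns}}\ \sum_{x,y}\pi_xQ_{xy}\,A_x^{1-t/2}B_y^{t/2}\,e^{th(\omega_y-\omega_x)/2}.\tag{2}$$
This quantity does not depend on $m$. Informally, it is the largest factor by which one round can increase the $\ell_{2/(2-t)}$ norm of influence held by a small fraction of the clients.

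## 6 Speedup Analysis for IID Scenario

### 6.1 Assumptions

Fix $L,\Delta,\sigma>0$ and $\tau\ge1$.

1. **Smoothness**: each $\nabla F_i$ is $L$-Lipschitz.
2. **Initial Gap**: $F(u_1)-\inf F\le\Delta$.
3. **Unbiased Gradients**: given the past, the $g_i(x_k^{(i)})$ are independent with means $\nabla F_i(x_k^{(i)})$.
4. **Bounded Variance**: each has conditional variance at most $\sigma^2$.
5. **Identical Losses**: $F_i=F$ for all $i$.

The *worst-case speedup* $N_m$ is defined by
$$\sigma\sqrt{\frac{L\Delta}{N_m}}=\sup_{\text{admissible schedules}}\ \limsup_{K\to\infty}\ \sqrt K\,\inf_{\eta>0}\ \sup_{\text{problems}}\mathcal E_K .$$
Thus the best possible guarantee has leading term $\sigma\sqrt{L\Delta/(N_mK)}$, even when $\eta$ is tuned to the schedule.

### 6.2 Speedup Bounds for IID Case

**Theorem 1.** *Let*
$$\theta_1=\frac{\sqrt{(1-\varsigma^2)(1-b^2)}}{1+\varsigma b}.$$
*There is $\theta_0\in[\theta_1,\sqrt{1-\varsigma^8}]$, depending only on $\varsigma$ and $b$, such that the following hold as $m\to\infty$.*

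*(a) If $\theta<\theta_1$, then $N_m=\Theta(m)$.*

*(b) If $\theta_1<\theta<\theta_0$, then $N_m=m^{\alpha+o(1)}$, where $\alpha$ is the unique root in $(0,1)$ of $\Lambda(\alpha,h)=1$.*

*(c) If $\theta>\theta_0$, then $N_m=m^{o(1)}$.*

*If $b=\varsigma$, then $\theta_0=\theta_1$. If $b<\varsigma$, then $\theta_0>\theta_1$, and $\alpha$ is continuous and strictly decreasing in $\theta$, with limit $1$ at $\theta_1$. It satisfies*
$$\alpha\le2-\sqrt{\ln(1-\theta^2)/\ln\varsigma^2}.\tag{3}$$

*Proof.* See Section B of the supplementary materials. ∎

### 6.3 Optimized Learning Rate, IID Case

Put $\varsigma_\pm=(\varsigma\pm b)/2$ and
$$\lambda=\varsigma_+\cosh h+\sqrt{\varsigma_-^2+\varsigma_+^2\sinh^2h}.\tag{4}$$
The condition $\theta<\theta_1$ is equivalent to $\lambda<1$.

**Corollary 1.** *Let $\theta<\theta_1$, and set*
$$V=\frac1m\left(1+\frac{4\sinh^2h}{(1-\lambda)^2}\right),\qquad T=\frac{\tau(2+\ln m)}{1-\lambda}.\tag{5}$$
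*With $\eta=\min\{1/(2LT),\sqrt{2\Delta/(L\sigma^2VK)}\}$, every admissible schedule satisfies*
$$\mathcal E_K\le\sigma\sqrt{\frac{32L\Delta V}{K}}+\frac{200L\Delta\, mT}{K}.$$

*Proof.* See Section D. ∎

### 6.4 Some Comments About the IID Case

**The Hard Schedules**: Every matrix in a lower-bound schedule is a relabelling of one matrix whose entries are all $\Omega(1/m)$. Any one of them, used in every round, would give linear speedup. Disagreement contracts at a rate independent of $m$, so the loss comes from concentrated influence and not from slow consensus.

**Initialization Error**: Let $X_1=u_1\mathbf 1^T$. The analysis in [1] bounds $\|X_1W_1^T\cdots W_r^T(I-J)\|_F^2$ by $\delta\|X_1\|_F^2$. This quantity equals $(m\|\nu_0P_1\cdots P_r\|^2-1)\|X_1\|_F^2$. By Lemmas 3–6, the best replacement for $\delta$ over admissible matrices is $O(1)$, $m^{1-\alpha+o(1)}$ and $m^{1-o(1)}$ in the three phases. So the same exponent appears under the literal reading of their recursion.

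## 7 Error Floor Analysis for Non-IID Scenario

### 7.1 Assumptions

We keep Assumptions 1–4 and replace the fifth by the following, where $\kappa>0$.

5′. **Bounded Dissimilarities**: $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\kappa^2$ for all $x$.

The *worst-case floor* $H_m$ measures the error that remains as the learning rate vanishes:
$$\kappa^2H_m=\sup_{\text{admissible schedules}}\ \limsup_{\eta\to0}\ \sup_{\text{problems}}\ \limsup_{K\to\infty}\mathcal E_K .$$

### 7.2 Error Bounds for Non-IID Case

**Theorem 2.** *In cases (a), (b) and (c) of Theorem 1, respectively,*
$$H_m=O(1),\qquad H_m=m^{1-\alpha+o(1)},\qquad H_m=m^{1-o(1)}.$$

*Proof.* See Section C. ∎

### 7.3 Comparison with Sarkar and Jain

1. Below $\theta_1$, the $\delta$-based bound can be replaced by an eigenvalue bound with linear speedup, including on sparse graphs. With the other parameters fixed, the first term of Corollary 1 dominates once $K\gtrsim m^3\tau^2\ln^2m$. This is the criterion of [2] up to the logarithm.
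2. Above $\theta_1$, no analysis of (1) can prove linear speedup for all admissible schedules.
3. The heterogeneity term in [1] is at most $2\kappa^2$, under a hypothesis that forces $\eta=O(1/K)$ for fixed $\delta>0$. By Theorem 2, a term independent of $m$ survives the removal of that hypothesis below $\theta_1$, and cannot survive above it.

## 8 Analysis of Standard Algorithms as Special Cases

### 8.1 FedAvg with Changing Clusters

In each round, the clients are partitioned into clusters and given weights $d_i$ with ratio at most $\rho$. Each client takes $\varsigma$ times the weighted average of its cluster plus $1-\varsigma$ times the global weighted average. Both the clusters and the weights may change. These matrices have spectrum in $\{0,\varsigma,1\}$ and are admissible with $b=0$ once $m\ge\rho$.

**Theorem 3.** *Define $N_m$ and $H_m$ using only these schedules. If $\varsigma^2+\theta^2<1$, then $N_m=\Theta(m)$ and $H_m=O(1)$. If $\varsigma^2+\theta^2>1$, then*
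$$N_m=m^{2-2/p+o(1)},\qquad H_m=m^{2/p-1+o(1)},$$
*where $p$ is the unique root in $(1,2)$ of $\varsigma^p\,\mathcal K(\rho,p)=1$, and*
$$\mathcal K(\rho,p)=\frac{(p-1)^{p-1}(\rho^p-1)^p}{p^p(\rho-1)(\rho^p-\rho)^{p-1}}$$
*is the generalized Kantorovich constant.*

*Proof.* See Section E. ∎

For $\varsigma=0.99$, the exponents are as follows, to two decimals.

| Weight ratio $\rho$ | 1.3 | 1.5 | 2 | 4 |
|---|---|---|---|---|
| Speedup exponent | 1 | 0.66 | 0.29 | 0.08 |

### 8.2 D-PSGD with Nonnegative Spectrum

The case $b=0$ includes all reversible gossip in which each client keeps at least half of its own model. The threshold is the circle $\varsigma^2+\theta^2=1$. Since $1-\varsigma^8\le4(1-\varsigma^2)$, we have $\theta_1<\theta_0\le2\theta_1$. Any imbalance above twice the critical value therefore removes every polynomial speedup.

### 8.3 D-PSGD on Directed Graphs

Suppose that each matrix has a Perron vector $\pi$ with ratio at most $\rho$, and that $P-\mathbf 1\pi$ has norm at most $\varsigma$ on $\ell_2(\pi)$, as in [4]. Corollary 1 remains valid without reversibility, with $\lambda=\varsigma\sqrt\rho$ (Section D). This class contains the admissible matrices with $b=\varsigma$. Hence the worst-case speedup is linear if $\varsigma^2\rho<1$, and at most $m^{o(1)}$ if $\varsigma^2\rho>1$.

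## 9 Conclusion

We determined the exponent of the worst-case speedup of Cooperative SGD under dynamic asymmetric mixing, and showed that it also fixes the non-IID error floor. Some questions remain. We have no closed form for $\theta_0$ when $b<\varsigma$, and we do not determine the exact order of $N_m$ at the two critical values. Above $\theta_1$, our error upper bounds for the full admissible class are asymptotic in $K$, with no polynomial bound on the transient. Finally, our schedules are worst cases, and randomly formed clusters may behave much better.

## References

[1] S. Sarkar and S. Jain. Cooperative SGD with dynamic mixing matrices. arXiv:2508.14565, 2025.

[2] J. Wang and G. Joshi. Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms. *JMLR* 22, 2021.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

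[4] L. Liang, X. Chen, G. Luo and K. Yuan. Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks. *ICML*, 2025.

[5] M. Assran, N. Loizou, N. Ballas and M. Rabbat. Stochastic gradient push for distributed deep learning. *ICML*, 2019.

[6] L. Liang, Y. Song and K. Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

[7] F. Wang, Y. He, S. Alghunaim and K. Yuan. On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422, 2026.

[8] A. Nedić and J. Liu. On convergence rate of weighted-averaging dynamics for consensus problems. *IEEE Trans. Automat. Control* 62, 2017.

[9] L. Saloff-Coste and J. Zúñiga. Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296, 2010.

[10] T. Sauerwald and L. Zanetti. Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities. arXiv:1903.01342, 2019.

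[11] L. Saloff-Coste and J. Zúñiga. Time inhomogeneous Markov chains with wave-like behavior. *Ann. Appl. Probab.* 20, 2010.

[12] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

---

# Supplementary Materials

## A Proof Preliminaries

1. For $t\in(0,1]$, let $p=2/(2-t)$ and $q=2/t$. Then $1/p+1/q=1$ and $\|\nu_0\|_p=m^{-t/2}$. The positive constants $c,C$ do not depend on $m$, $K$ or $\tau$.

2. The sum in (2) is called the *value* of the pattern. For $t>0$, continuity lets us allow zero entries in $A$ and $B$.

3. If $Q$ is reversible with weights $\pi$ and has spectrum in $[-b,\varsigma]$, then $Q-\varsigma_-I$ has norm at most $\varsigma_+$ on $\ell_2(\pi)$. Hence
$$\langle f,Qg\rangle_\pi\le\varsigma_-\langle f,g\rangle_\pi+\tfrac{\varsigma_+}2\left(\|f\|_\pi^2+\|g\|_\pi^2\right).\tag{6}$$
Summing over coordinates extends (6) to vector-valued $f,g$.

4. The number $\lambda$ in (4) is strictly increasing in $h$. Squaring shows that $\lambda=1$ exactly when $(\varsigma+b)\cosh h=1+\varsigma b$, that is, when $\theta=\theta_1$.

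5. For $0<t\le1$, the function $\varphi_t(v)=\sinh(tv)/(t\sinh v)$, with $\varphi_t(0)=1$, is positive definite on $\mathbb R$ [12, Chapter 5]. For $t<1$ it is the characteristic function of the density $\sin(\pi t)/[2t(\cosh\pi y+\cos\pi t)]$.

## B Proof of Theorem 1

Lemmas 1 and 2 reduce the error to the size of the influence vectors. Lemmas 3–6 control that size through $\Lambda$, with the main construction in Lemma 5. Lemmas 7 and 8 estimate $\Lambda$.

### B.1 Lemmas Relating Error to Influence

**Lemma 1.** *Assume 1–4 and 5′, allowing $\kappa=0$. Suppose that $\|\nu_{k,s}\|^2\le V$ for all $s\le k$, and that $T\ge1$ satisfies*
$$\sum_{s<k}\tfrac12\|\Phi_{k,s}(i,\cdot)-\Phi_{k,s}(j,\cdot)\|_1\le T\quad\text{for all }i,j,k.\tag{7}$$
*If $\eta LT\le1/2$, then*
$$\mathcal E_K\le\frac{4\Delta}{\eta K}+2\eta L\sigma^2V+4\kappa^2(mV-1)+96\eta^2L^2T(\sigma^2+2Tm\kappa^2).\tag{8}$$
*If the same $V$ works for every admissible schedule, then $N_m\ge1/(32V)$ and $H_m\le4(mV-1)$.*

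*Proof.* Let $D_k=\max_{i,j}(\mathbb E\|x_k^{(i)}-x_k^{(j)}\|^2)^{1/2}$. Fix $i,j,k$, and put $z_s=\Phi_{k,s}(i,\cdot)-\Phi_{k,s}(j,\cdot)$. Then $z_s$ is $a_s$ times a difference of two probability vectors with disjoint supports, where $a_s=\|z_s\|_1/2\le1$. We have
$$x_k^{(i)}-x_k^{(j)}=-\eta\sum_{s<k}\sum_lz_s(l)\,g_l(x_s^{(l)}).$$
Split $g_l$ into $\nabla F$, $\nabla F_l-\nabla F$ and noise. At time $s$, the first two parts contribute at most $a_sLD_s$ and $2a_s\sqrt m\,\kappa$ in root mean square. The noise terms are orthogonal, and $\|z_s\|^2\le2a_s$. Therefore
$$D_k\le\eta LT\max_{s<k}D_s+2\eta T\sqrt m\,\kappa+\eta\sigma\sqrt{2T}.$$
Since $D_1=0$, induction gives $D_k^2\le D^2:=16\eta^2T(\sigma^2+2Tm\kappa^2)$.

Put $\mu_k=\nu_{K+1,k}$ and $y_k=\sum_i\mu_k(i)x_k^{(i)}$. Since $\mu_k=\mu_{k+1}S_k$,
$$y_{k+1}=y_k-\eta\sum_i\mu_k(i)g_i(x_k^{(i)}),\qquad y_1=u_1.$$
Let $G_k=\sum_i\mu_k(i)\nabla F_i(x_k^{(i)})$. Smoothness and $\eta L\le1$ give
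$$\mathbb EF(y_{k+1})\le\mathbb EF(y_k)-\tfrac\eta2\mathbb E\|\nabla F(y_k)\|^2+\tfrac\eta2\mathbb E\|G_k-\nabla F(y_k)\|^2+\tfrac12\eta^2L\sigma^2V.$$
Write
$$G_k-\nabla F(y_k)=\sum_i\mu_k(i)\left[\nabla F_i(x_k^{(i)})-\nabla F_i(y_k)\right]+\sum_i\left(\mu_k(i)-\tfrac1m\right)\left[\nabla F_i(y_k)-\nabla F(y_k)\right].$$
By Jensen and Cauchy–Schwarz, its mean square is at most $2L^2D^2+2\kappa^2(mV-1)$. Sum over $k$ and use $\mathbb E\|\nabla F(u_k)\|^2\le2\mathbb E\|\nabla F(y_k)\|^2+2L^2D^2$ to obtain (8).

For fixed $m$, the admissible matrices form a compact set, and each is irreducible with positive diagonal. A product of $m-1$ of them therefore has positive entries, uniformly bounded below. Such a product contracts zero-sum rows in $\ell_1$ by a uniform factor below $1$, so (7) holds with a finite $T$. Taking $\eta=\sqrt{2\Delta/(L\sigma^2VK)}$ and $K\to\infty$ gives the bound on $N_m$. Taking $K\to\infty$ and then $\eta\to0$ gives the bound on $H_m$. ∎

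**Lemma 2.** *Fix an admissible schedule and an integer $k_0\ge1$.*

*(i) If $\|\nu_{k,s}\|\ge w$ whenever $k-s\ge k_0$, then $N_m\le8/w^2$.*

*(ii) If $\nu_{k,s}(1)\ge w\ge1/m$ whenever $k-s\ge k_0$, then $H_m\ge(mw-1)^2/(m-1)$.*

*Proof.* (i) We use two scalar problems. The first has no noise and $F(x)=\ell x^2/2$, with $\ell=\min\{L,1/(4\eta K)\}$ and $F(u_1)=\Delta$. Since $(1-\eta\ell)^{2K}\ge1/2$, it has
$$\mathcal E_K\ge\min\{L\Delta,\ \Delta/(4\eta K)\}.\tag{9}$$
The second has $F(x)=Lx^2/2$, $u_1=0$ and independent symmetric noise $\pm\sigma$. For this problem,
$$\mathbb E\|\nabla F(u_k)\|^2=\eta^2L^2\sigma^2\sum_{s<k}(1-\eta L)^{2(k-1-s)}\|\nu_{k,s}\|^2.\tag{10}$$

It suffices to consider sequences of pairs $(K,\eta)$, with $K\to\infty$, along which both errors are $O(K^{-1/2})$. Then (9) forces $\eta K\to\infty$. The term $s=k-1$ in (10) is at least $\eta^2L^2\sigma^2/m$, which forces $\eta\to0$. Summing the geometric series, the second problem has $\mathcal E_K\ge(1-o(1))\eta L\sigma^2w^2/2$. The larger error is at least the geometric mean of the two, which is at least $(1-o(1))\,w\sigma\sqrt{L\Delta/(8K)}$.

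(ii) Use no noise, $u_1=0$ and $F_i(x)=Lx^2/2-\beta_ix$. Set $\beta_1=\kappa\sqrt{m-1}$, and $\beta_i=-\kappa/\sqrt{m-1}$ for $i>1$. Then Assumption 5′ holds, $F(x)=Lx^2/2$, and
$$\nabla F(u_k)=\eta L\sum_{s<k}(1-\eta L)^{k-1-s}\,\frac{\kappa\,(m\nu_{k,s}(1)-1)}{\sqrt{m-1}}.$$
For $\eta L<1$ this gives
$$\liminf_{k\to\infty}\nabla F(u_k)\ge(1-\eta L)^{k_0}\frac{\kappa(mw-1)}{\sqrt{m-1}}-k_0\eta L\kappa.$$
Now let $\eta\to0$. ∎

Every probability vector has $1/m\le\|\nu\|^2\le1$. Hence we always have
$$1/32\le N_m\le8m,\qquad H_m\le4m.\tag{11}$$

### B.2 Lemmas Bounding the Influence

**Lemma 3.** *If $\lambda<1$, the hypotheses of Lemma 1 on $V$ and $T$ hold with the values in (5).*

*Proof.* Let $P$ be admissible with weights $d$, and put $\pi=d/\sum_i d_i$. The matrix $Q=P-\mathbf 1\pi$ is reversible with spectrum in $[-b,\varsigma]$. For unit rows $z,z'$, apply (6) with weights $d$, $f=z/d$ and $g=z'$:
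$$zQz'^T\le\sum_i\left[\varsigma_-z_iz_i'+\tfrac{\varsigma_+}2\left(z_i^2/d_i+z_i'^2d_i\right)\right]\le\lambda.$$
The last step holds because each bracket is a quadratic form in $(z_i,z_i')$ with largest eigenvalue at most $\lambda/2$. Thus $\|zP\|\le\lambda\|z\|$ for every zero-sum row $z$.

Averaging $d_i^2+1\le2d_i\cosh h$ over $i$ and using AM–GM gives $m\|\pi\|^2\le\cosh^2h$. So $\|\pi-\nu_0\|\le\sinh h/\sqrt m$. Since $\pi P=\pi$, every probability vector $\mu$ satisfies
$$\|\mu P-\nu_0\|\le\lambda\|\mu-\nu_0\|+2\sinh h/\sqrt m.$$
Iterating from $\nu_0$ gives the stated $V$.

A summand of (7) that involves $r$ mixing matrices is at most $\min\{1,\sqrt m\,\lambda^r\}$. Each $r$ occurs at most $\tau$ times, and summing gives the stated $T$. ∎

**Lemma 4.** *If $t\in(0,1]$ and $\Lambda(t,h)<1$, then $\|\nu_{k,s}\|^2\le Cm^{-t}$ for all admissible schedules and all $s\le k$.*

*Proof.* First let $Q$ be a pattern matrix that is reversible with weights $d_x=e^{h\omega_x}$. For nonnegative rows $a,a'$ with $\|a\|_p=\|a'\|_q=1$, choose $\pi=d$, $A_x=a_x^p/d_x$ and $B_x=a_x'^q/d_x$. The value of this pattern is $aQa'^T$. By duality,
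$$\|aQ\|_p\le\Lambda(t,h)\|a\|_p\quad\text{for all }a\ge0.\tag{12}$$

Choose $M\ge1$ so large that $\lambda':=(1+2\rho/(M\varsigma))\Lambda(t,h)<1$. Let $P$ be admissible with Perron vector $\pi$, and let $\mu$ be a probability vector. Define
$$U=\{i:\mu_i>M/m\ \text{ or }\ (\mu P)_i>M/m\}.$$
Then $|U|\le2m/M$, so $\pi(U)\le2\rho/M$. For $f$ supported on $U$,
$$-b\|f\|_\pi^2\le\langle f,Pf\rangle_\pi\le\varsigma\|f\|_\pi^2+(\pi f)^2\le(\varsigma+2\rho/M)\|f\|_\pi^2 .$$
Hence (12) applies to the principal submatrix $P_U$ divided by $1+2\rho/(M\varsigma)$.

By reversibility, the column sums of $P$ are at most $\rho$. Therefore $\mu P\le\mu_UP_U+\rho M\nu_0$ entrywise, where $\mu_UP_U$ is extended by zero outside $U$. It follows that
$$\|\mu P\|_p\le\lambda'\|\mu\|_p+\rho Mm^{-t/2}.$$
Iterating from $\nu_0$ gives $\|\nu_{k,s}\|\le\|\nu_{k,s}\|_p\le\rho Mm^{-t/2}/(1-\lambda')$. ∎

Call a nonnegative square matrix $Q$ a *$p$-amplifier* if:

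- it is reversible with weights in $[e^{-h},e^h]$;
- its spectrum lies in $[-b,\varsigma]$ and its row sums are strictly below $1$;
- $aQa'^T>1$ for some nonnegative rows with $\|a\|_p=\|a'\|_q=1$.

**Lemma 5.** *Suppose that a $p$-amplifier exists. For all large $m$ there is an admissible schedule with*
$$\nu_{k,s}(1)\ge c\,m^{-t/2}\quad\text{whenever }k-s\ge C\tau\ln m.$$
*Its matrices are relabellings of one matrix whose entries are at least $c/m$.*

*Proof.* Let $X$ be the index set of the amplifier $Q$.

*Step 1: Flat inputs and outputs.* Coordinate permutations split $X^n$ into at most $(n+1)^{|X|}$ orbits. On an orbit $U$, the vector $a^{\otimes n}$ is constant and at most $|U|^{-1/p}$. Likewise, $a'^{\otimes n}\le|U|^{-1/q}$ on $U$. Thus
$$(aQa'^T)^n\le\sum_{U,U'}|U|^{-1/p}|U'|^{-1/q}\,\mathbf 1_U^TQ^{\otimes n}\mathbf 1_{U'}.$$
The left side grows exponentially in $n$, and the number of terms grows polynomially. Fix $n,U,U'$ for which a term exceeds $1$.

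By symmetry, $\mathbf 1_U^TQ^{\otimes n}$ takes a constant value $\gamma$ on $U'$. With $R=|U|/|U'|$, the chosen term equals $\gamma R^{-1/p}$. The row sums of $Q^{\otimes n}$ are at most $1$, so
$$R^{1/p}<\gamma\le R.$$
In particular $R>1$. Call the points of $U$ *inputs* and those of $U'$ *outputs*. If a nonnegative row is at least $w$ on all inputs, its image under $Q^{\otimes n}$ is at least $\gamma w$ on all outputs.

Write $Q^{\otimes n}=Q_1\cdots Q_n$, where $Q_i$ acts on coordinate $i$. Each $Q_i$ is a direct sum of copies of $Q$. So it has the same spectrum as $Q$, and its weights lie in $[e^{-h},e^h]$.

*Step 2: The mixing matrices.* Put $n_0=1$ and $n_{j+1}=\lceil Rn_j\rceil$, so that $n_j\le R^{j+1}/(R-1)$. For $j=0,\dots,j_*$, let layer $j$ consist of $n_j$ copies of $X^n$. We can choose $j_*=O(\ln m)$ with $R^{j_*}\ge cm$ so that all the copies fit disjointly among clients $3,\dots,m$.

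For $1\le i\le n$, let $M_i$ be block diagonal with the following blocks:

- $Q_i$ on each copy of $X^n$;
- the $2\times2$ matrix with all entries $\varsigma/2$ on clients $1$ and $2$;
- the scalar $\varsigma$ on each remaining client.

Give weight $1$ to the clients outside the copies. Then $M_i$ is reversible with weights $d$ in $[e^{-h},e^h]$ and has spectrum in $[-b,\varsigma]$. Its row deficits $\epsilon_x=1-\sum_yM_i(x,y)$ lie in $[\epsilon,1]$ for a constant $\epsilon>0$. Define
$$\widehat M_i(x,y)=M_i(x,y)+\frac{\epsilon_x\,d_y\epsilon_y}{\sum_zd_z\epsilon_z}.\tag{13}$$
This matrix is stochastic and reversible with weights $d$. Its entries are at least $c_0/m$, where $c_0=\epsilon^2/\rho$.

The added term is positive semidefinite of rank one on $\ell_2(d)$. By eigenvalue interlacing, all eigenvalues of $\widehat M_i$ except the largest lie in $[-b,\varsigma]$. Hence $\widehat M_i$ is admissible for large $m$. The matrices $\widehat M_1,\dots,\widehat M_n$ differ only by relabelling.

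*Step 3: Connecting the layers.* Layer $j+1$ has at least as many outputs as layer $j$ has inputs. So there is a permutation of the clients that

- sends some output of layer $j+1$ to each input of layer $j$, for every $j<j_*$;
- sends an output of layer $0$ to client $2$;
- fixes client $1$.

Indeed, these requirements define an injective partial map, which extends to a permutation. Let $\Pi$ be the matrix that moves the entries of a row in this way, and put $Z=\widehat M_1\cdots\widehat M_n\Pi$.

Let $\mu$ be any probability vector. All entries of $\mu Z^l$ are at least $c_0/m$ when $l\ge1$. Since $\widehat M_i\ge M_i$ entrywise, Step 1 and induction on $j$ show that $\mu Z^l\ge\gamma^jc_0/m$ on the inputs of layer $j_*-j$ whenever $l\ge j+1$. Thus $(\mu Z^l)(2)\ge\gamma^{j_*+1}c_0/m$ for $l\ge j_*+2$. For such $l$ and $1\le i\le n$, the block on clients $1$ and $2$ gives
$$\left(\mu Z^l\widehat M_1\cdots\widehat M_i\right)(1)\ge\frac{\varsigma^n}2\cdot\frac{c_0R^{j_*/p}}m\ge c\,m^{-t/2}.\tag{14}$$

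*Step 4: The schedule.* Influence propagates backwards in time, so we define
$$P_{-(ln+i)}=\Pi^l\widehat M_i\Pi^{-l}\qquad(l\in\mathbb Z,\ 1\le i\le n)$$
and use the matrices $P_r$ with $r\ge1$. In $\Phi_{k,s}$, the numbers $ln+i$ increase from left to right. The product of the factors numbered $ln+1,\dots,l'n+i$ is
$$\Pi^lZ^{l'-l}\widehat M_1\cdots\widehat M_i\Pi^{-l'}.$$
If $k-s\ge\tau n(j_*+4)$, then $\Phi_{k,s}$ ends with such a product with $l'-l\ge j_*+2$. Since $\Pi$ fixes client $1$, inequality (14) proves the lemma. ∎

**Lemma 6.** *If $t\in(0,1]$, $h>0$ and $\Lambda(t,h)>1$, then a $p$-amplifier exists.*

*Proof.* Take a pattern with value above $1$, and write $d_x=e^{h\omega_x}$. We make three changes that keep the value above $1$:

1. Multiply $Q$ by a constant slightly below $1$.
2. Perturb the marks so that every $\pi_x/d_x$ is rational.
3. Multiply $\pi$ by a constant, and divide $A$ and $B$ by it, so that every $n_x=\pi_x/d_x$ is an integer.

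Replace $x$ by $n_x$ points of weight $d_x$. For a copy $i$ of $x$ and a copy $j$ of $y$, put
$$Q'_{ij}=Q_{xy}/n_y,\qquad a_i=(d_xA_x)^{1/p},\qquad a'_j=(d_yB_y)^{1/q}.$$
The matrix $Q'$ is reversible, since $d_xQ'_{ij}=\pi_xQ_{xy}/(n_xn_y)$. It has the same row sums as $Q$, and its eigenvalues are those of $Q$ together with zeros. Finally, $\|a\|_p=\|a'\|_q=1$, and $aQ'a'^T$ equals the value of the pattern. ∎

### B.3 Lemmas Bounding the Growth Rate

**Lemma 7.** *For $t\in(0,1]$, we have $\Lambda(t,h)\le1-t+t\lambda$. The inequality is strict if $t<1$, $h>0$ and $b<\varsigma$.*

*Proof.* Given a pattern, put $d_x=e^{h\omega_x}$ and $v_{xy}=\frac12\ln\frac{B_yd_y}{A_xd_x}$. Its value is $\sum_{x,y}\pi_xQ_{xy}A_xe^{tv_{xy}}$. By convexity of $\sinh$ on $[0,\infty)$,
$$e^{tv}=\frac{\sinh((1-t)v)}{\sinh v}+e^v\frac{\sinh(tv)}{\sinh v}\le1-t+t\,e^v\varphi_t(v).\tag{15}$$

Since $\varphi_t$ is positive definite, there are unit vectors $\chi(v)$ with $\langle\chi(v),\chi(v')\rangle=\varphi_t(v-v')$ for the finitely many arguments used below. Set
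$$f_x=\sqrt{A_x/d_x}\;\chi\!\left(\tfrac12\ln(A_xd_x)\right),\qquad g_y=\sqrt{B_yd_y}\;\chi\!\left(\tfrac12\ln(B_yd_y)\right).$$
Then $\langle f_x,g_y\rangle=A_xe^{v_{xy}}\varphi_t(v_{xy})$. Because $Q$ is nonnegative with row sums at most $1$, inequality (15) bounds the value by $1-t+t\langle f,Qg\rangle_\pi$. By (6),
$$\langle f,Qg\rangle_\pi\le\sum_x\pi_x\sqrt{A_xB_x}\,\left[\varsigma_-\varphi_t(v_{xx})+\varsigma_+\cosh(v_{xx}+h\omega_x)\right].$$
We also have $\sum_x\pi_x\sqrt{A_xB_x}\cosh v_{xx}=\frac12\sum_x\pi_x(A_x+B_x)=1$. Hence $\langle f,Qg\rangle_\pi\le\sup_{v\ge0}\psi_t(v)$, where
$$\psi_t(v)=\varsigma_+\cosh h+\varsigma_+\sinh h\tanh v+\varsigma_-\varphi_t(v)\operatorname{sech}v .$$
Since $\varphi_t\le1$ and $\tanh^2v+\operatorname{sech}^2v=1$, Cauchy–Schwarz gives $\psi_t\le\psi_1\le\lambda$.

Now suppose that $t<1$, $h>0$ and $\varsigma_->0$. For $v>0$ we have $\varphi_t(v)<1$, so $\psi_t(v)<\lambda$. At the endpoints, $\psi_t(0)=\varsigma_+\cosh h+\varsigma_-<\lambda$ and $\psi_t(\infty)=\varsigma_+e^h<\lambda$. By continuity on $[0,\infty]$, the supremum is below $\lambda$. ∎

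**Lemma 8.** *For $t\in(0,1]$:*

*(i) $\Lambda(1,h)=\lambda$;*

*(ii) $\Lambda(t,h)\ge\varsigma^{t(2-t)}(\cosh h)^{t/(2-t)}$;*

*(iii) if $b=\varsigma$, then $\Lambda(t,h)\ge(\varsigma e^h)^t$.*

*Proof.* (i) Take $\pi=(1,1)$, $\omega=(-1,1)$ and $Q=\begin{pmatrix}\varsigma_-&\varsigma_+\\ \varsigma_+&\varsigma_-\end{pmatrix}$. Maximizing the value over $A,B$ gives the largest singular value of
$$\begin{pmatrix}\varsigma_-&\varsigma_+e^h\\ \varsigma_+e^{-h}&\varsigma_-\end{pmatrix}.$$
The two singular values have sum $2\varsigma_+\cosh h$ and difference $2(\varsigma_-^2+\varsigma_+^2\sinh^2h)^{1/2}$, so the larger is $\lambda$. Lemma 7 gives the reverse inequality.

(ii) We use $\cosh(sx)\ge(\cosh x)^{s^2}$ for $0\le s\le1$, which follows from the concavity of $y\mapsto\ln\cosh\sqrt y$. The pattern is a tensor product of two factors.

The first factor has two points, with $\pi=(\frac12,\frac12)$, $\omega=(-1,1)$ and all matrix entries $\frac12$. By Hölder duality, the maximum over $A,B$ of the sum in (2) is
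$$(\cosh h)^{1/q}\left(\cosh((p-1)h)\right)^{1/p}\ge(\cosh h)^{p-1}=(\cosh h)^{t/(2-t)}.$$

For the second factor, choose $\zeta>0$ with $\varsigma\cosh^2(\zeta/2)=1$. On $\{1,\dots,n\}$, take zero marks and
$$Q_{xx}=\frac\varsigma2,\qquad Q_{x,x\pm1}=\frac\varsigma4e^{\pm\zeta},\qquad\pi_x=e^{2\zeta x},\qquad A_x=B_x=\frac1{n\pi_x}.$$
This matrix is reversible with weights $\pi$, and its row sums are at most $1$. It is similar to the tridiagonal matrix with entries $(\varsigma/4,\varsigma/2,\varsigma/4)$, so its spectrum lies in $[0,\varsigma]$. As $n\to\infty$, its value tends to
$$\varsigma\cosh^2((1-t)\zeta/2)\ge\varsigma^{1-(1-t)^2}=\varsigma^{t(2-t)}.$$

Take tensor products of the two matrices and of the vectors $\pi,A,B$, with the marks of the first factor. The spectrum lies in $[0,\varsigma]$, so this is a pattern. Its value is the product of the two values.

(iii) Take $\pi=(\varsigma^2,1)$, $Q=\begin{pmatrix}0&1\\ \varsigma^2&0\end{pmatrix}$, $\omega=(-1,1)$, $A=(\varsigma^{-2},0)$ and $B=(0,1)$. The eigenvalues are $\pm\varsigma$, and the value is $(\varsigma e^h)^t$. ∎

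### B.4 Final Result

The value of a pattern is continuous and convex in each of $t$ and $h$. So $\Lambda$ is lower semicontinuous and convex in each variable. It is finite by Lemma 7, and $\Lambda(0,h)\le1$.

Fix $t\in(0,1]$. Lemma 7 gives $\Lambda(t,0)\le1-t+t\varsigma<1$, and Lemma 8(ii) gives $\Lambda(t,h)\to\infty$ as $h\to\infty$. By convexity there is a unique $h_t>0$ with $\Lambda(t,h_t)=1$. Moreover, $\Lambda(t,h)<1$ for $h<h_t$, and $\Lambda(t,h)>1$ for $h>h_t$.

By convexity in $t$, if $\Lambda(t,h)<1$ then $\Lambda(t',h)<1$ for $0<t'\le t$. Hence $h_t$ is non-increasing in $t$. Put $h_0=\sup_{t>0}h_t$ and $\theta_0=\tanh h_0$. Lemma 8(i) gives $\tanh h_1=\theta_1$. Lemma 8(ii) gives
$$\cosh h_t\le\varsigma^{-(2-t)^2},\tag{16}$$
so $\theta_0\le\sqrt{1-\varsigma^8}$.

Lemmas 1 and 4, and Lemmas 2, 5 and 6, give the following for large $m$:
$$h<h_t\ \Rightarrow\ N_m\ge cm^t,\qquad\qquad h>h_t\ \Rightarrow\ N_m\le Cm^t.\tag{17}$$

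**Case 1: $\theta<\theta_1$.** Lemmas 1 and 3 give $N_m\ge cm$, and (11) gives $N_m\le8m$.

**Case 2: $\theta_1<\theta<\theta_0$.** We have $\Lambda(t,h)<1$ for all small $t>0$. Since $\Lambda(1,h)>1$, lower semicontinuity gives $\Lambda(t,h)>1$ for $t$ near $1$. By convexity there is a unique root $\alpha\in(0,1)$, with $\Lambda<1$ on $(0,\alpha)$ and $\Lambda>1$ on $(\alpha,1]$. Applying (17) on both sides of $\alpha$ gives $N_m=m^{\alpha+o(1)}$. Since $h=h_\alpha$, inequality (16) gives (3).

**Case 3: $\theta>\theta_0$.** By (11) and (17), $1/32\le N_m\le Cm^t$ for every $t\in(0,1]$, with $C$ depending on $t$.

It remains to describe the middle phase. If $b=\varsigma$, then $e^{h_1}=1/\varsigma$, and Lemma 8(iii) gives $h_t\le h_1$ for every $t$. Thus $\theta_0=\theta_1$.

If $b<\varsigma$, the strict form of Lemma 7 gives $\Lambda(t,h_1)<1$ for all $t\in(0,1)$. So $h_t>h_1$ for these $t$. This shows that $\theta_0>\theta_1$ and that $\alpha\to1$ as $\theta\downarrow\theta_1$.

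Finally, let $h_1<h<h'<h_0$. Since $h'>h_{\alpha(h)}$, we have $\alpha(h')<\alpha(h)$. Every $t$ between these two exponents has $h_t\in[h,h']$ and $\alpha(h_t)=t$. So $\alpha$ is monotone without jumps, and hence continuous. ∎

## C Proof of Theorem 2

For $\theta<\theta_1$, Lemmas 1 and 3 give $H_m\le16\sinh^2h/(1-\lambda)^2$.

If $h<h_t$, Lemmas 1 and 4 give $H_m\le Cm^{1-t}$. If $h>h_t$, Lemmas 5 and 6 allow $w=cm^{-t/2}$ in Lemma 2(ii), which gives $H_m\ge cm^{1-t}$ for large $m$. In case (b), let $t$ approach $\alpha$ from both sides. In case (c), let $t\downarrow0$ and use (11). ∎

## D Corollary 1: Proof

By Lemma 3, inequality (8) holds with $\kappa=0$ and the values in (5). For the stated $\eta$, its first two terms sum to at most $\sigma\sqrt{32L\Delta V/K}+8L\Delta T/K$. Its last term is at most $192L\Delta T/(VK)\le192L\Delta mT/K$. Adding these gives the corollary.

For Section 8.3, note that the proof of Lemma 3 uses only the bound on the weights, the identity $\pi P=\pi$, and inequality (6) for $Q=P-\mathbf 1\pi$. If this $Q$ has norm at most $\varsigma$ on $\ell_2(\pi)$, then (6) holds with $\varsigma_-=0$ and $\varsigma_+=\varsigma$. Formula (4) becomes $\lambda=\varsigma e^h=\varsigma\sqrt\rho$. ∎

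## E Proof of Theorem 3

These schedules are admissible with $b=0$, so the case $\varsigma^2+\theta^2<1$ follows from Lemmas 1–3. Assume now that $\varsigma^2+\theta^2>1$, that is, $\varsigma\cosh h>1$.

Write a mixing matrix as $P=\varsigma\,\mathcal C+(1-\varsigma)\mathbf 1\pi$, where $\mathcal C$ averages within clusters. On a cluster with weights $d$, it maps a row $a$ to $(\sum_ia_i)\,d/\sum_id_i$. By Hölder's inequality, the $\ell_p$ operator norm of this map is
$$(\operatorname{mean}d^p)^{1/p}/\operatorname{mean}d .$$

Rescale the weights to lie in $[1,\rho]$. For a given mean, convexity shows that the mean of $d^p$ is largest for a distribution on the two endpoints. Hence the supremum over clusters of the $p$-th power of this norm is
$$\max_{0\le x\le1}\frac{1+x(\rho^p-1)}{(1+x(\rho-1))^p}=\mathcal K(\rho,p).$$
Here rational values of $x$ correspond to finite clusters, and the equality follows by differentiation.

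The function $p\mapsto\mathcal K(\rho,p)^{1/p}$ is continuous, and it is strictly increasing by the power mean inequality. It tends to $1$ as $p\downarrow1$ and equals $\cosh h$ at $p=2$. So $\varsigma\mathcal K(\rho,p)^{1/p}=1$ has a unique root $p_*\in(1,2)$.

For $1<p<p_*$, every probability vector $\mu$ satisfies
$$\|\mu P\|_p\le\varsigma\mathcal K(\rho,p)^{1/p}\|\mu\|_p+\rho\,m^{1/p-1},$$
and the first coefficient is below $1$. Iterating gives $\|\nu_{k,s}\|^2\le Cm^{2/p-2}$. Lemma 1 then gives $N_m\ge cm^{2-2/p}$ and $H_m\le Cm^{2/p-1}$.

For $p_*<p\le2$, there is a single finite cluster whose averaging matrix, multiplied by $\varsigma$, is a $p$-amplifier. Apply Lemma 5 to it. Every block of $M_i$ is $\varsigma$ times a cluster average, including the pair $\{1,2\}$ and the singletons. All row deficits equal $1-\varsigma$, so the term added in (13) is $(1-\varsigma)\mathbf 1\pi$. The schedule is therefore of the required form. Lemma 2 gives $N_m\le Cm^{2-2/p}$ and $H_m\ge cm^{2/p-1}$.

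Letting $p\to p_*$ from both sides completes the proof. ∎
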